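\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}
\def\RR{\mathbb R}\def\TT{\mathbb T}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\KK{\mathcal K}\def\CC{\mathcal C}\def\LL{\mathcal L}\def\GG{\mathcal G}
\def\eps{\varepsilon}\def\fo{\mathring f}\def\id{\mathrm{id}}\def\vis{\mathsf v}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\hor}{hor}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\smallskip\textit{#1:}}

\begin{document}

\begin{center}
{\LARGE Confinement of a three dimensional Vlasov-Poisson plasma\\[2mm]
for all time by a bounded external magnetic field}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
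\end{center}

\begin{abstract}
We study the three dimensional Vlasov-Poisson system for one species of charged particles, controlled by an external magnetic field. We prove that every smooth, compactly supported plasma can be confined for all time by a smooth, divergence-free field that is bounded, uniformly in time, together with any prescribed finite number of derivatives. No symmetry or smallness is assumed. Every particle stays forever within a prescribed distance of its initial position and of its initial speed. The field depends on time and is designed for the given initial datum. It need not be curl-free, and the model neglects the electric field it induces. The proof rests on the fact that a magnetic field, although it does no work, controls the linearized flow up to conservation of volume and total energy by means of the self-consistent field. Errors are then removed at all frequencies, each on its own time scale.

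\medskip
\textit{Keywords}: Vlasov-Poisson equation, magnetic confinement, controllability, paradifferential calculus.
\end{abstract}

\section{Introduction}

A collisionless plasma of one species in an external magnetic field $B=B(t,x)$ is described by the Vlasov-Poisson system
\begin{equation}\label{VP}
\begin{cases}
\partial_t f+v\cdot\partial_x f-\partial_x\psi_f\cdot\partial_v f+(v\times B)\cdot\partial_v f=0,\qquad f|_{t=0}=\fo,\\[1mm]
\psi_f=|x|^{-1}*\rho_f,\qquad \rho_f=\int f\,dv .
\end{cases}
\end{equation}
The unknown $f=f(t,x,v)\ge0$ is the density of particles with position $x\in\RR^3$ and velocity $v\in\RR^3$. For $B=0$, classical solutions are global by the theorems of K.~Pfaffelmoser \cite{pf} and of P.-L.~Lions and B.~Perthame \cite{lp}, and they disperse, as shown by R.~Illner and G.~Rein \cite{ir}. P.~Knopf \cite{knopf1,knopf2} extended global existence to \eqref{VP} and treated $B$ as a control on a finite time interval. Together with J.~Weber \cite{kw} he also considered fields generated by fixed coils. In this theory the bound on the support of $f$ grows with the final time.

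The main purpose of a magnetic control is to keep the plasma together, so one would like to know whether a field of fixed strength can do this forever. S.~Caprino, G.~Cavallaro and C.~Marchioro \cite{ccm1,ccm2} obtained confinement by fields that are infinite at the wall, as did T.~T.~Nguyen, T.~V.~Nguyen and W.~Strauss \cite{nns} for the Vlasov-Maxwell system in one and a half dimensions. For the latter system, K.~Z.~Zhang \cite{zhang} used a finite field on a finite time interval. J.~W.~Jang, R.~Strain and T.~K.~Wong \cite{jsw} confined a planar, rotationally symmetric Vlasov-Maxwell plasma by a potential that is finite at each time but unbounded as $t\to\infty$. Confined steady states in symmetric geometries were constructed by Yu.~Belyaeva, B.~Gebhard and A.~Skubachevskii \cite{bgs}, and numerical control strategies can be found in \cite{adfp}. The controllability theorems in \cite{gh} (by a source term) and \cite{kps} (for linear Liouville equations) concern finite times. We know of no published result that confines a general three dimensional plasma for all time by a bounded field.

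We will prove such a result (Theorem \ref{MAIN}). Let $\fo\in C_c^\infty(\RR^6)$ be nonnegative, $k\in\mathbb N$ and $\eps>0$. Then there is a field $B$, depending on $\fo$, $k$ and $\eps$, with the following properties:
\begin{itemize}
\item $B$ is smooth, divergence-free and supported in a fixed ball, and it belongs to $C^k_b([0,\infty[\times\RR^3)$.
\item For all $t\ge0$, the position and the speed of \textit{every} particle differ from their initial values by less than $\eps$.
\item $f(t)$ stays bounded in $C^k_b$ and returns $\eps$-close to $\fo$ in this norm at bounded time intervals.
\end{itemize}
We work in the model \eqref{VP} of \cite{knopf1}. Thus the induced electric field is neglected, and $B$ need not be curl-free inside the plasma.

Rotating all velocities rapidly freezes the plasma for a long but finite time. This is the principle of dynamical decoupling \cite{vk}. For infinite time, the accumulating error has to be removed, and there are two obstacles. First, $B$ cannot change speeds directly. Second, the error depends on six variables whereas $B(t)$ depends on three, so that a typical pulse removes only a fraction $\lambda^{-3}$ of an error of frequency $\lambda$. Meanwhile the self-consistent field may amplify this error at the much larger rate $\lambda^{-1}$.

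In Section 3 we pass to a relaxed system whose motions can be retraced. In Section 4 we overcome the first obstacle by linearizing along closed trajectories, as in J.-M.~Coron's return method \cite{coron}. In Section 5 we show that small random motions of the plasma lower the mean amplification rate to $\lambda^{-3.9}$, below the removal rate. In Section 6 we serve all frequencies according to one schedule. Randomness is used only to show that good parameters exist, and the resulting field is deterministic.

\section{Notation and preliminaries}

We fix a nonnegative $\fo\in C^\infty_c(\RR^6)$ with $\fo\not\equiv0$, as well as $k\in\mathbb N$ and $0<\eps<1$, and we set $s:=10k+100$. We write $z=(x,v)$ and work on a flat six dimensional torus $\TT$. The norm of $H^r$, on $\TT$ or $\RR^3$, is $\|\cdot\|_r$, and $\|\cdot\|:=\|\cdot\|_0$.

The letters $\lambda,\mu,\nu$ denote powers of two, starting at $1$, and $\nu\sim\lambda$ means that $\nu/\lambda$ and $\lambda/\nu$ are bounded. By $\Pi_\lambda$ (on $\TT$) and $\Delta_\lambda$ (on $\RR^3$) we denote the orthogonal projections onto the frequencies of modulus in $]\lambda/2,\lambda]$, or in $[0,1]$ if $\lambda=1$. The orthogonal projection onto divergence-free fields on $\TT$ is $\PP$.

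Let $T_a$ be J.-M.~Bony's paraproduct, normalized so that $T_1$ is the identity. We use the following standard facts \cite{bony,met}.

\begin{lem}\label{PARA}
\begin{itemize}
\item[\rm(a)] $\|T_au\|_r\le C\|a\|_{L^\infty}\|u\|_r$ for all $r$, and $\|au-T_au\|_r\le C\|a\|_r\|u\|_{L^\infty}$ for $r>0$.
\item[\rm(b)] $\|(T_aT_{a'}-T_{aa'})u\|_{s+10}\le C\|a\|_{s-1}\|a'\|_{s-1}\|u\|_s$.
\item[\rm(c)] Let $G=G(z,u)$ be smooth, $r\in\{s-1,s\}$ and $\|u\|_r\le1$. Then
$$\|G(\cdot,u)-T_{\partial_uG(\cdot,u)}u\|_{r+30}\le C\|G\|_{C^{r+33}}.$$
If $G(\cdot,0)=0$, the left-hand side is also at most $C(G)\|u\|_r$.
\end{itemize}
\end{lem}

For $X\colon\TT\to\RR^3$ we define $X_*q$ by $\int\phi\,X_*q\,dx=\int\phi(X)\,q\,dz$. Random parameters are always independent and uniformly distributed, and $\EE$ denotes the mean.

\begin{defn}
Let $Q$ be a box whose sides lie between $\tau$ and $1$, and let $2Q$ be its concentric double. Let $X_\omega\colon\TT\to\RR^3$ and $a_\omega\colon\TT\to\RR$ be bounded in $C^{10}(2Q\times\TT)$. This family is \textbf{$\tau$-spread} if for $\omega\in2Q$, $z,z'\in\supp a_\omega$ and $|\xi|=1$,
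\begin{equation}\label{SPR}
|X_\omega(z)-X_\omega(z')|+\big|\partial_\omega\,\xi\cdot\big(X_\omega(z)-X_\omega(z')\big)\big|\ge\tau|z-z'|.
\end{equation}
\end{defn}

The next lemma is a relative of velocity averaging \cite{glps} and of the smoothing property of generalized Radon transforms \cite{gs}.

\begin{lem}\label{AVG}
A $\tau$-spread family satisfies $\EE\|\Delta_\lambda X_*(aq)\|^2\le C\tau^{-14}\lambda^{-3}\|q\|^2$ for every $q\in L^2(\TT)$ that does not depend on $\omega$.
\end{lem}

\begin{proof}
The case $\lambda=1$ is trivial. Take a cutoff $\vartheta\ge 1_Q$ supported in $2Q$ with $|\partial^\alpha\vartheta|\le C\tau^{-|\alpha|}$. Take also $0\le\varphi\in C_c^\infty(\RR^3\setminus\{0\})$ with $\varphi=1$ for $\frac12\le|\xi|\le1$. By Plancherel's theorem, the left-hand side is bounded by the quadratic form with kernel
$$\lambda^3|Q|^{-1}\iint e^{i\lambda\xi\cdot(X_\omega(z)-X_\omega(z'))}\,a_\omega(z)a_\omega(z')\,\vartheta(\omega)\varphi(\xi)\,d\xi\,d\omega .$$
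The phase is $\lambda|z-z'|$ times a function of $(\xi,\omega)$ that is bounded in $C^8$ and has gradient at least $c\tau$. Seven integrations by parts bound the kernel by $C\tau^{-14}\lambda^3(1+\lambda|z-z'|)^{-7}$. Schur's test gives the claim.
\end{proof}

\section{The relaxed system}

\subsection{Definition and stability}

Choose $r_0$ with $\supp\fo\subset B_{r_0-1}(0)$. For $r_1>r_0$ let $\TT=(\RR/10r_1\mathbb Z)^6$. Let $\chi$ and $\tilde\chi$ be radial cutoffs that equal $1$ on $B_{r_1}(0)$ and $B_{3r_1}(0)$ and are supported in $B_{2r_1}(0)$ and $B_{4r_1}(0)$, respectively. We take $\chi$ to be a fixed function of $z/r_1$, and $r_1$ so large that
\begin{equation}\label{R1}
\mathrm{Lip}(\psi_f\,\partial_v\chi)\le\tfrac14\quad\text{whenever }0\le f\le\|\fo\|_{L^\infty}\text{ and }\supp f\subset B_{r_0}(0).
\end{equation}
A \textit{state} is a smooth volume preserving diffeomorphism $\Phi$ of $\TT$ such that $\Phi-\id$ is periodic. With a state we associate
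$$A=(D\Phi)^{-1},\quad X=(\tilde\chi x)\circ\Phi,\quad f=\fo\circ\Phi^{-1},\quad\psi=\psi_{\chi f},\quad H=\tilde\chi|v|^2/2+\chi\psi .$$
A \textit{control} is a triple $(M,b,Y)$, possibly depending on time. Here $M\in\RR^{3\times3}$, $b=b(x)$ is a smooth vector field, and $Y$ is a smooth divergence-free field on $\TT$ supported outside $\overline{B_{r_0}(0)}$. The \textit{relaxed system} is
\begin{equation}\label{REL}
\begin{gathered}
\partial_t\Phi=F\circ\Phi,\qquad F=D_M+L_b+Y,\\
D_M=(M\partial_vH,\,-M^T\partial_xH),\qquad L_b=\chi\,(0,\,v\times b).
\end{gathered}
\end{equation}
All three fields are divergence-free. The field $Y$ is fictitious, as it acts only where there is no plasma. Since $F$ is linear in the control, every motion can be slowed down, and it can be retraced by reversing the sign of the control.

In all solutions used below, $\supp f\subset B_{r_0}(0)$. Then $F\cdot\nabla H=0$ on $\supp f$, so the energy $\mathcal E(\Phi)=\frac12\int(|v|^2+\psi)f\,dz$ is conserved. For functions that depend on parameters $\omega$ and integers $r\ge30$ we set
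$$\tn{u}_r:=\sup_\omega\,\max_{|\alpha|\le10}\|\partial_\omega^\alpha u\|_{r-|\alpha|}.$$

\begin{lem}\label{STAB}
The system \eqref{REL} has global smooth solutions, which depend smoothly on parameters. On a bounded time interval, let $\tn{\Phi(0)-\id}_r$ and $\tn{(M,b,Y)}_{r+1}$ be bounded. Then $\tn{\Phi-\id}_r$ is bounded. Now perturb the initial state by $u_0$ and the control by $(0,b',Y')$, where $\eps':=\tn{u_0}_r+\int\tn{(b',Y')}_r\,dt$ is small.
\begin{itemize}
\item[\rm(a)] The solution changes by at most $C\eps'$ in $\tn{\cdot}_r$.
\item[\rm(b)] In $L^2$, the change is $D\Phi\,y+O(\eps'^2)$, where $y(0)=Au_0$ and
\begin{gather*}
\partial_ty=\mathcal R_ty+A\,(L_{b'}+Y')\circ\Phi,\\
\mathcal R_ty:=A\,\big(M\partial_v(\chi\psi'),-M^T\partial_x(\chi\psi')\big)\circ\Phi,\qquad\psi':=-|x|^{-1}*X_*(y\cdot\nabla\fo).
\end{gather*}
\end{itemize}
\end{lem}

\begin{proof}
Consider a set of states that is bounded in $\tn{\cdot}_r$. By the chain rule, $\Phi\mapsto f$ is bounded into $\tn{\cdot}_r$ and Lipschitz into $\tn{\cdot}_{r-1}$. Poisson's equation gains two derivatives. Hence $\Phi\mapsto F$ is bounded into $\tn{\cdot}_{r+1}$ and Lipschitz into $\tn{\cdot}_r$, and so $\Phi\mapsto F\circ\Phi$ is Lipschitz in $\tn{\cdot}_r$ without loss.

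The density $\rho_{\chi f}$ is bounded a priori, so that
\begin{equation}\label{LOG}
\|D^2\psi\|_{L^\infty}\le C+C\ln_+\|\nabla f\|_{L^\infty}
\end{equation}
by \cite[p.\,389]{rein}. As in \cite[Section 3.3]{knopf1}, this bounds $D\Phi$ on bounded intervals. Higher derivatives satisfy linear Gronwall inequalities. Gronwall's lemma also gives (a). Item (b) follows by Taylor expansion of $F\circ\Phi$, because the linearized equation is bounded on $L^2$.
\end{proof}

\subsection{Realization by magnetic fields}

We call a smooth control $(R(t),b(t),Y(t))$ \textit{physical} if $R(t)\in SO(3)$ and $\dv(R(t)b(t))=0$. Suppose that $R(0)=I$, $\Phi(0)=\id$ and that the plasma stays in $B_{r_0}(0)$. For $z\in\supp\fo$ let $(x,v)=\Phi(t,z)$. Then $(x,R(t)v)$ is a characteristic of \eqref{VP} for the divergence-free field
\begin{equation}\label{FIELD}
B(t,x)=B_0(t)+R(t)b(t,x),\qquad\text{where }\dot RR^Tv=v\times B_0(t).
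\end{equation}

\begin{lem}\label{REAL}
There is $c_0>0$ such that every constant control $(M,b,Y)$ with $|M|\le c_0$ is the mean of a $1$-periodic physical control $(R,b',Y')$ that equals $(I,0,0)$ near the integers. Here $R$ depends smoothly on $M$ alone, and $(b',Y')$ depends linearly on $(b,Y)$ with the loss of one derivative.

Suppose that each piece of a piecewise constant control is replaced by $\kappa$ periods of this physical control. Then the solution changes by $O(1/\kappa)$ in $\tn{\cdot}_r$, uniformly for bounded initial states, controls bounded in $\tn{\cdot}_{r+2}$, and a bounded number of pieces of bounded length.
\end{lem}

\begin{proof}
The $24$ rotations of the cube sum to zero and span $\RR^{3\times3}$. Let $R$ rest at each of them for a time close to $1/24$, with short smooth passages in between. Adjusting the resting times affinely gives any small mean $M$.

Let $S^{(i)}$ be the rotation by $\pi$ about $e_i$, and let $b^{(i)}=b_ie_i-e_l\int_0^{x_l}\partial_ib_i$ for some $l\ne i$. Then $\dv b^{(i)}=0$ and $b=\frac12\sum_i(I+S^{(i)})b^{(i)}$. We switch on these six terms, and $Y$, by bump functions in time while $R$ rests at $I$ or $S^{(i)}$, respectively.

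Along the original solution, $D_M\circ\Phi$, $L_b\circ\Phi$ and $Y\circ\Phi$ are Lipschitz in $t$ with values in $\tn{\cdot}_r$. Hence this solution satisfies the integrated new equation up to $O(1/\kappa)$. Gronwall's lemma completes the proof.
\end{proof}

\section{Control of the linearized flow}

A \textit{path} is a finite sequence of constant controls with $|M|\le c_0/2$ whose solution, starting from $\id$, satisfies $|\Phi(t,z)-z|<\eps$ for all $t$ and all $z\in\supp\fo$. Every path can be prolonged for a short time by any control, after slowing that control down.

\subsection{The role of the self-consistent field}

Let $j=\int vf\,dv$. Under the control $(M,0,0)$ we have
$$\partial_t\psi=\dot\psi_M:=-|x|^{-1}*\dv(Mj).$$
For $M=I$ we also have $\frac{d}{dt}\int x\cdot j\,dx=\int(|v|^2+\psi/2)f\,dz>0$. Therefore an arbitrarily short path leads to a state with $j\not\equiv0$.

The control $(0,b,0)$ leaves $\psi$ unchanged and gives $\partial_tj=j\times b$. Let $b$ concentrate to a Dirac mass $e\,\delta_{x_0}$. Then, for $x\ne x_0$,
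\begin{equation}\label{FAR}
\partial_t\,\partial_x\dot\psi_M(x)\to-\mathsf G\,M\big(j(x_0)\times e\big),\qquad\mathsf G:=D_x^2|x-x_0|^{-1},
\end{equation}
and the matrix $\mathsf G$ is invertible.

\begin{lem}\label{VERT}
Let $z\in\TT$ and let $\zeta,p\in\RR^6$ be linearly independent. There is a path at whose end $(x,v):=\Phi(z)$ lies in $B_{r_1}(0)$ and, for some $\xi\in\RR^3$,
$$A(z)^T\zeta=(\xi,0),\qquad(A(z)^Tp)_v\times v\notin\RR\xi .$$
\end{lem}

\begin{proof}
\textit{Step 1 - Preparation:} If necessary, a field $Y$ moves the particle into $B_{r_1}(0)$. By \eqref{FAR} we can arrange that $\partial_x\dot\psi_{M_0}(x)\neq0$ for some $M_0$. We can also arrange that $v\ne0$. Indeed, if $v$ stays zero under $(M_0,0,0)$, then $x$ is fixed and $\partial_x\psi(x)$ becomes nonzero, so that $(I,0,0)$ accelerates the particle. In Step 2 we consider only paths that end in the open set defined by these conditions.

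\step{Step 2 - A rank condition} Let $\mathcal P$ be the plane spanned by $A^T\zeta$ and $A^Tp$. Under $(M,0,0)$ its elements evolve by
\begin{equation}\label{COV}
\dot q_x=D^2\psi\,Mq_v,\qquad\dot q_v=-M^Tq_x .
\end{equation}
Choose a path for which the map $\mathcal P\ni q\mapsto q_v\times v$ has maximal rank, and suppose that this rank is less than $2$. If $q$ is in the kernel, then $q_v=\alpha v$ and
$$\tfrac{d}{dt}(q_v\times v)=v\times M^T(q_x-\alpha\,\partial_x\psi).$$
Unless $q=\alpha\nabla H$, the right-hand side takes every value in $v^\perp$ as $M$ varies, and the rank could be increased. Hence the rank is $1$ and the kernel is $\RR\nabla H$.

The same holds along short prolongations. Differentiating the relation $\nabla H\in\mathcal P$ along $(M_0,0,0)$ and using \eqref{COV} gives $(\partial_x\dot\psi_{M_0},0)\in\mathcal P$. This vector is in the kernel but is not a multiple of $\nabla H$, which is a contradiction. Thus the rank is $2$.

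\step{Step 3 - Turning the covector} We now write $\zeta,p$ for the transported covectors. Let $e$ be a unit vector orthogonal to $p_v\times v$, and let $N$ be large. By Step 2 there is a matrix $G=O(N)$ with
$$\zeta_x-G^T(\zeta_v\times v)=Ne,\qquad p_x-G^T(p_v\times v)=0.$$
Apply $b(x')=G(x'-x)$, cut off at $|x'-x|\sim N^{-2}$, for unit time. This moves points by $O(1/N)$ and fixes $x,v,\zeta_v,p_v$. It results in $\zeta_x=Ne$, $p_x=0$ and $\|\nabla f\|_{L^\infty}\le CN$.

Next apply $M=N^{-1}e\,a^T$ for unit time, where $|a-\zeta_v|\le1$. By \eqref{LOG}, $D^2\psi=O(\ln N)$ during this time. By \eqref{COV}, $\zeta_v$ changes by $-a+o(1)$, while $v,\zeta_x,p_x,p_v$ change by $o(1)$. Brouwer's theorem provides $a$ for which the final $\zeta_v$ is zero.
\end{proof}

\begin{lem}\label{KER}
Let $p\in C^\infty(\TT;\RR^6)$. Along a path, let $p(t)$ solve $\partial_tp=-\mathcal R_t^*p$ with $p(0)=p$. Suppose that at the end of every path $\langle p(t),A\,(L_b+Y)\circ\Phi\rangle=0$ for all $b,Y$. Then $p$ is the sum of a gradient and a constant multiple of $\fo\,\nabla H$, where $H$ belongs to the state $\id$.
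\end{lem}

\begin{proof}
\textit{Step 1 - Brackets:} Define the one-form $\pi$ by $\pi\circ\Phi=A^Tp(t)$, and set $\Omega=d\pi$. Consider divergence-free fields $W$ that may depend on $f$. Let $W'F$ be the derivative of $W$ when $f$ is transported by $F$. Along a constant control with field $F$,
$$\tfrac d{dt}\langle\pi,W\rangle=\langle\pi,[\![F,W]\!]\rangle,\qquad[\![F,W]\!]:=[F,W]+W'F-F'W,$$
where $[F,W]=F\cdot\nabla W-W\cdot\nabla F$. The double bracket is the Lie bracket of vector fields on the space of states. Thus the fields that $\pi$ annihilates at the end of every path are stable under brackets with all $D_M$ and $L_b$.

Since $\pi$ annihilates every $Y$, it is exact outside $\overline{B_{r_0}(0)}$. After subtracting an exact form, $\pi$ is supported in this ball, and we may ignore the cutoffs. Let $L_i:=L_{e_i}$ and $S_iv:=v\times e_i$. Then $[L_i,D_M]=D_{MS_i}$, and the matrices $MS_i$ span $\RR^{3\times3}$. Hence $\pi$ annihilates the Lie algebra $\mathfrak g$ generated by all $D_M$ and $L_b$.

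The fields $U_h=(0,v\times\partial_vh)$ do not depend on $f$ and do not change $\psi$. We have $L_b=U_{b\cdot v}$, and for $M=e_1e_3^T$ a computation gives
$$[x_1L_2,[L_1,D_M]]-[L_2,[x_1L_1,D_M]]=v_1L_1+v_2L_2-v_3L_3=-U_{v_3^2}.$$
Repeated brackets of $U_{v_3^2}$ with the $L_b$ show that $U_h\in\mathfrak g$ for $h=\phi(x)v_3^lv_1$. The same holds for all rotations of $h$ in $v$, because $L_i\in\mathfrak g$. Now $v_3^lv_1$ is an infinitesimal rotation of $v_3^{l+1}$, and powers of linear forms span all polynomials. So these rotations span a complement of the rotation invariant polynomials, for which $U_h=0$. Hence $U_h\in\mathfrak g$ for all polynomials $h$. By density we may use any smooth $h$ in what follows.

\step{Step 2 - The form $\Omega$ vanishes on the level sets of $H$} For $v\ne0$ we have $\ker dH=\mathcal T\oplus\hor(\RR^3)$, where
$$\mathcal T=\{0\}\times v^\perp,\qquad\hor(u)=\big(u,\,-(u\cdot\partial_x\psi)\,v/|v|^2\big).$$
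The identities $\langle\pi,U_h\rangle=0$ give $v\cdot\mathrm{curl}_v\pi_v=0$, that is, $\Omega(\mathcal T,\mathcal T)=0$. The field $W_M=[U_h,D_M]$ lies in $\ker dH$ and equals $\hor(M(v\times\partial_vh))$ modulo $\mathcal T$. Moreover $\langle\pi,[W,\tilde W]\rangle=-\int\Omega(W,\tilde W)$ for divergence-free fields.

Take $h=N^{-1}\phi(z)\cos(Na\cdot v)$ with $\phi$ supported in $\{v\neq0\}$, and let $N\to\infty$. From $\int\Omega(U_h,W_M)=0$ we get
$$\int\phi^2\,\Omega\big((0,v\times a),\hor(M(v\times a))\big)\,dz=0.$$
As $\phi,a,M$ are arbitrary, $\Omega(\mathcal T,\hor\RR^3)=0$. In $[\![W_M,W_{\tilde M}]\!]$ the two primed terms tend to zero, because $\int f\,v\times\partial_vh\,dv=O(N^{-\infty})$ in $C^\infty$. Hence $\int\Omega(W_M,W_{\tilde M})\to0$, which gives $\Omega(\hor\RR^3,\hor\RR^3)=0$. Thus $\Omega\wedge dH=0$ at the end of every path.

\step{Step 3 - Conclusion} Let $\tilde\jmath=\int\pi_v\,dv$ and $\varphi_M=|x|^{-1}*\dv(M\tilde\jmath)$. Under $(M,0,0)$ the adjoint equation says that $(\partial_t+\mathrm{Lie}_F)\pi+f\,d\varphi_M$ is exact. Also $(\partial_t+\mathrm{Lie}_F)dH=d\dot\psi_M$. Differentiating $\Omega\wedge dH=0$ therefore gives
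\begin{equation}\label{WEDGE}
\Omega\wedge d\big(|x|^{-1}*\dv(Mj)\big)=df\wedge dH\wedge d\big(|x|^{-1}*\dv(M\tilde\jmath)\big).
\end{equation}
Choose a path, a point $x_0$ and a vector $e$ with $a:=j(x_0)\times e\ne0$. A control $(0,b,0)$ rotates $j$ and $\tilde\jmath$ in the same way, and it leaves $\Omega,f,H$ unchanged over $x\notin\supp b$. Differentiate \eqref{WEDGE} along it and concentrate $b$ as in \eqref{FAR}. At $x\neq x_0$ choose $M=\mathsf G^{-1}\xi a^T/|a|^2$. This yields
$$(\Omega-c\,df\wedge dH)\wedge(\xi\cdot dx)=0\quad\text{for all }\xi,\qquad c:=a\cdot(\tilde\jmath(x_0)\times e)/|a|^2 .$$
A two-form that is divisible by $dx_1$, $dx_2$ and $dx_3$ vanishes. So $\pi-cf\,dH$ is closed and supported in a ball, hence exact. By conservation of energy, $f\,dH$ solves the adjoint equation modulo exact forms. The conclusion therefore carries back to the start of the path.
\end{proof}

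\subsection{Excursions}

The \textit{amplitudes} of a state are the components of $\nabla\fo$ and the products of the entries of $A$ with the components of $(\chi,\nabla\chi,\chi v)\circ\Phi$. A family of states is called spread if $X$ is spread with each amplitude.

We will use the following criterion. Suppose that for every matrix $\theta$ of norm one, some direction of bounded length in parameter space gives
\begin{equation}\label{CRIT}
\partial_\omega\Phi=h\,(D_\theta+S)\circ\Phi\quad\text{with }\mathrm{Lip}(S)\le\tfrac14,
\end{equation}
where $0<h\le1$. Then \eqref{SPR} holds with $\tau=ch$. Indeed, on $B_{3r_1}(0)$ the $x$-component of $D_\theta$ is $\theta(v+\psi\,\partial_v\chi)$. One chooses $\theta=\xi e^T$, where $e$ is the direction of the difference of the two velocities, and uses \eqref{R1}.

By slowing down and subdividing, we may assume that all pieces of a path have the same small length $h$. We add a matrix parameter to $M$ on each piece. These parameters range over a cube centered at zero, so small that we still have paths on a fixed multiple of it. The corresponding \textit{excursion} has three parts:
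\begin{enumerate}
\item[(i)] follow this control to its end, which we call the \textit{tip};
\item[(ii)] apply a \textit{kick} $(0,b,Y)$ for unit time;
\item[(iii)] apply the negatives of the controls in (i) in reverse order.
\end{enumerate}
Without a kick, an excursion returns \textit{every} state exactly to itself.

The parameter of one piece gives \eqref{CRIT} with $S=O(h)$ at the end of that piece and throughout the next one. Hence, for initial states near $\id$, an excursion without kick is $c$-spread at all times outside its first and last piece. At the tip, the last parameter alone suffices. There we define
$$\KK b:=A\,(L_b\circ\Phi).$$
For a finite family of excursions, $\EE$ includes the choice of the excursion.

\begin{lem}\label{OBS}
There are a finite family of excursions and constants $c_1,C_1>0$ with the following property. Let $P_\lambda$ be the orthogonal projection onto the divergence-free fields on $\RR^3$ with spectrum in $\{\lambda/C_1\le|\xi|\le C_1\lambda\}$. Then for $p\in H^1(\TT;\RR^6)$,
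$$c_1\|\Pi_\lambda p\|^2\le\lambda^3\,\EE\|P_\lambda\KK^*p\|^2+\lambda^{-2}\|\dv p\|^2+o(1)\|p\|^2.$$
Here $\KK$ may be formed with any family of states for which $X$ and $A$ are $\eps'$-close, in $C^{10}$ with respect to $(\omega,z)$, to those at the tips reached from $\id$. The term $o(1)$ tends to zero as $\lambda\to\infty$ and $\eps'\to0$.
\end{lem}

\begin{proof}
Write $\KK b=\mathsf a\,b(X)$. Then $\mathsf a^Tp=\chi\,(A^Tp)_v\times v$, where $\chi$ and $v$ are evaluated at $\Phi(z)$. Let $P_\xi$ be the projection onto $\xi^\perp$. Let $\vartheta(\omega)$ and $\varphi(\xi)$ be even cutoffs with values in $[0,1]$, supported in the parameter cube and in an annulus, with $\vartheta(0)=1$. For one excursion and large $C_1$, the form $\lambda^3\EE\|P_\lambda\KK^*p\|^2$ dominates that of the operator
$$\lambda^3\,\EE\big[\vartheta\,\KK\,\varphi(D/\lambda)P_D\,\KK^*\big].$$
Let $\mathcal N$ be its kernel and let $\mathsf k$ be the inverse Fourier transform of $\varphi(\xi)P_\xi$. By the proof of Lemma \ref{AVG}, $\lambda^{-6}\mathcal N(z,z-z'/\lambda)$ is bounded by $C(1+|z'|)^{-7}$. It converges locally uniformly to $\EE[\vartheta\,\mathsf a(z)\,\mathsf k(DX(z)z')\,\mathsf a(z)^T]$, formed with the unperturbed states.

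By Schur's test the operator is $\mathsf n(z,D/\lambda)+o(1)$. Up to a positive factor, $\mathsf n(z,\cdot)$ is the density of the image of the measure $\vartheta\varphi\,\mathsf aP_\xi\mathsf a^T\,d\xi\,d\omega$ under $(\xi,\omega)\mapsto DX_\omega(z)^T\xi$. Letting $z'\to z$ in \eqref{SPR} shows that this map is a submersion. So $\mathsf n$ is smooth, compactly supported and positive semidefinite.

Let $\frac14\le|\zeta|\le2$, $|p|=1$ and $p\perp\zeta$. For the path of Lemma \ref{VERT} and a wide enough annulus we get $p^T\mathsf n(z,\zeta)p>0$. By compactness, there are finitely many excursions for which $\sum\mathsf n+\zeta\zeta^T$ is positive definite whenever $\frac14\le|\zeta|\le2$. The claim follows from the semiclassical G{\aa}rding inequality.
\end{proof}

For an excursion that starts from a state $\bar\Phi$, let $D\bar\Phi\,\CC(b,Y)$ be the derivative of the final state with respect to the kick. The field $\CC(b,Y)$ belongs to
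$$\mathcal H(\bar\Phi):=\big\{d\;\big|\;\dv d=0,\ \langle\fo\,\nabla(H\circ\bar\Phi),d\rangle=0\big\},$$
because volume and energy are conserved. We fix a divergence-free trigonometric polynomial $d_0$ with $\langle\fo\,\nabla H,d_0\rangle=1$ at the state $\id$. It exists, since a divergence-free field that equals $(-x,v)$ on $B_{r_0}(0)$ gives the positive value $\int(|v|^2+\psi/2)\fo\,dz$.

\begin{prop}\label{LIN}
There is a finite family of excursions with the following property. Let $\bar\Phi$ be sufficiently close to $\id$ in $C^\infty$, let $d\in\mathcal H(\bar\Phi)$ be smooth and let $N\in\mathbb N$. Then there are $N$ excursions from the family, with suitable parameters and smooth kicks, such that
$$\sum_{i=1}^N\|(b_i,Y_i)\|_{s+40}\le C\|d\|_{s+42},\qquad\Big\|d-\sum_{i=1}^N\CC_i(b_i,Y_i)\Big\|_{s+40}\le\frac{C}{\sqrt N}\|d\|_{s+42}.$$
\end{prop}

\begin{proof}
\textit{Step 1 - An estimate with compact remainder:} We start with the family of Lemma \ref{OBS} and with $Y=0$. All states are smooth. By non-stationary phase, $\Delta_\nu X_*(a\,\Pi_\lambda\,\cdot)$ has norm $O(\max(\nu,\lambda)^{-\infty})$ unless $\nu\sim\lambda$. Thus Lemma \ref{AVG} gives $\EE\|X_*(aq)\|_r^2\le C\|q\|_{r-3/2}^2$ for spread families and all real $r$. Let $p$ be a divergence-free distribution. Applying Lemma \ref{OBS} to $\sum_{\nu\sim\lambda}\Pi_\nu p$ and summing over $\lambda$ gives
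$$\|p\|_{r-3/2}^2\le C\,\EE\|\KK^*p\|_r^2+C\|p\|_{r-2}^2.$$
Summing first with truncated weights shows that the left side is finite whenever the right side is.

We have $\CC^*p=\KK^*p(t_*)$, where $p(t)$ solves $\partial_tp=-\mathcal R_t^*p$ up to the time $t_*$ of the tip. The definition of $\mathcal R_t$ shows that
$$\|\mathcal R_t^*q\|_{r+1}\le C\sum_{a,i}\|X_*(aq_i)\|_r\le C\|q\|_r .$$
In particular $\|p(t)-p\|_{r-1}\le C\|p\|_{r-2}$. Let $t'$ be the start of the last piece before the tip. Then $p(t')-p$ does not depend on the last parameter, so $\EE\|\KK^*(p(t')-p)\|_r^2\le C\|p\|_{r-2}^2$. Furthermore,
$$\|p(t_*)-p(t')\|_r\le C\int_{t'}^{t_*}\sum_{a,i}\|X_*(ap_i)\|_{r-1}\,dt+C\|p\|_{r-2},$$
and the family is spread on $[t',t_*]$. Altogether,
\begin{equation}\label{FRED}
\|p\|_{r-3/2}^2\le C\,\EE\|\CC^*p\|_r^2+C\|p\|_{r-2}^2,
\end{equation}
uniformly for $\bar\Phi$ in a neighbourhood of $\id$ that depends on $r$.

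\step{Step 2 - Removing the remainder} Let $\bar\Phi=\id$. By \eqref{FRED}, the divergence-free distributions that annihilate all $\CC(b,Y)$ are smooth and form a finite dimensional space. By Lemma \ref{KER}, we can add finitely many excursions so that this space becomes $\RR\,\PP(\fo\,\nabla H)$. Let $\mathcal S$ be the set of all $\CC(b,Y)$ from the enlarged family with $\|(b,Y)\|_{s+40}\le1$. We claim that for $\bar\Phi$ near $\id$,
\begin{equation}\label{DUAL}
\|p\|_{-s-41.5}\le C\sup_{y\in\mathcal S}\langle p,y\rangle\qquad\text{if }\dv p=0\text{ and }\langle p,d_0\rangle=0 .
\end{equation}
Otherwise there are $\bar\Phi_l\to\id$ and $p_l$ of norm one for which the supremum tends to zero. Any weak limit of $(p_l)$ is a multiple of $\PP(\fo\,\nabla H)$ orthogonal to $d_0$, hence zero. This contradicts \eqref{FRED} for $r=-s-40$.

\step{Step 3 - Duality} Any $p$ can be brought into the form required in \eqref{DUAL} without changing its action on $\mathcal H(\bar\Phi)$. By the Hahn-Banach theorem, $d$ lies in the closed convex hull of $C\|d\|_{s+42}\,\mathcal S$ in $H^{s+40}$. Approximate $d$ by a convex combination and draw $N$ independent samples from it. Their average has variance at most $C\|d\|_{s+42}^2/N$, so some outcome has the required accuracy. This last argument is due to B.~Maurey \cite{pisier}.
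\end{proof}

\section{One round of the control}

\subsection{Transitions}

Excursions are not spread at their starting point. We therefore let the starting point move at random, without ever passing through a fixed state.

Let $\mathsf N$ be the free nilpotent Lie group of step $n$ generated by $\RR^{3\times3}$. A control $(M,0,0)$ that takes the values $\theta_i$ for times $t_i$ has the \textit{signature} $\exp(t_1\theta_1)\cdots\exp(t_l\theta_l)\in\mathsf N$. The signature determines its iterated integrals up to order $n$ \cite{chen}. By the proof of Chow's theorem, such a product is a submersion in $(t_1,\dots,t_l)$ at some point, for suitable $\theta_i$. We append the retraced control and apply the implicit function theorem. This gives controls $M^g$ with signature $g$, smooth in $g$ near $1$ and constant on the pieces of a fixed partition of $[0,1]$.

Let $g$ range over a small cube $Q_{\mathsf N}$ centered at $1$ in exponential coordinates. For small $\sigma>0$, let $\Phi_g$ be the state reached from $\id$ with the control $\sigma M^g$. Note that $\Phi_1=\id$. The \textit{transition} $g\to g'$ is the control $(\sigma M^{g^{-1}g'},0,0)$.

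\begin{lem}\label{TRANS}
The transition $g\to g'$ takes $\Phi_g$ to $\Phi_{g'}+O(\sigma^{n+1})$, in $C^\infty$ with respect to $(g,g',z)$. At each of its times, the family is $c\sigma$-spread in $(g,g')$. An excursion without kick that starts from $\Phi_g$ is $c\sigma$-spread at all times, with respect to $g$ and its own parameters.
\end{lem}

\begin{proof}
Expand the solution in $\sigma$. The coefficient of $\sigma^l$ is linear in the $l$-fold iterated integrals of the control, which proves the first claim. Now multiply $g$ and $g'$ from the left by $\exp(t\theta)$. This does not change $g^{-1}g'$, and it shifts the first order integral by $t\theta$. So the derivative at $t=0$ gives \eqref{CRIT} with $\sigma$ in place of $h$ and $S=O(\sigma)$. On the first and last piece of an excursion, varying $g$ gives the same with $S=O(\sigma+h)$.
\end{proof}

\subsection{Construction of a round}

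We choose $C_2$ so large that
$$4C_1|\xi|/C_2\le|DX^T\xi|\le C_2|\xi|/(4C_1)$$
on the supports of the amplitudes, along all our excursions and for all nearby states. We take $C_1\ge2$ and $C_2$ to be powers of two, and set $\tilde\Pi_\lambda=\sum_{\lambda/C_2\le\nu\le C_2\lambda}\Pi_\nu$. Let $\delta=10^{-3}$ and $m=s+\delta$. A large constant $\Gamma$ and a small constant $\gamma$ will be fixed in Section 6, independently of $n$ and $\sigma$. Let $\Lambda$ be the smallest power of two above $\sigma^{-60/\delta}$, and set
$$\Lambda_1=\Lambda^{1000/\delta},\qquad\eta=\Lambda_1^{-10m}.$$
We fix $n$, depending only on $m$, such that $\sigma^n\le\eta^2$ for all small $\sigma$. Then we choose $\sigma$ small, and finally $\kappa$ large. Constants $C,c$ may depend on $n,\Gamma,\gamma$, but not on $\sigma$, $\kappa$ or the number of the round. We use the normalized norms
$$\|q\|_{(\lambda)}:=\eta^{-1}\lambda^m\|q\|,\qquad|q|_\lambda:=\|\Pi_\lambda q\|_{(\lambda)},\qquad[q]:=\sup_\lambda|q|_\lambda ,$$
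and we write $\langle\cdot,\cdot\rangle_\lambda$ for the scalar product of $|\cdot|_\lambda$. Note that $\|q\|_s\le C\eta[q]$ and $|q|_\lambda\le C\lambda^\delta\|q\|_s/\eta$.

A round starts from a \textit{configuration} $(\Phi,g_0,\ell)$. Here $g_0\in Q_{\mathsf N}$, $\Phi$ is a state with $\mathcal E(\Phi)=\mathcal E(\id)$ and $\|\Phi-\Phi_{g_0}\|_s\le\sigma$, and $\ell$ is a divergence-free trigonometric polynomial that is used for bookkeeping. The \textit{error} of the configuration is
$$w^0:=T_A(\Phi-\Phi_{g_0}).$$
This is a good unknown in the sense of S.~Alinhac \cite{alinhac}; compare also \cite{as}. A round may carry a \textit{request} $(\mu,p)$, where
\begin{equation}\label{REQ}
\mu>\Lambda,\quad p=\tilde\Pi_\mu p,\quad|p|_\mu\ge\tfrac12,\quad\|p\|_{(\mu)}\le2\Gamma,\quad\|\dv p\|_{(\mu)}\le1 .
\end{equation}
The round has four phases, in which $g_1,g_2,g_3\in Q_{\mathsf N}$ are random. All controls are made physical by Lemma \ref{REAL}.

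\begin{itemize}
\item \textit{Phase 1} is the transition $g_0\to g_1$.
\item \textit{Phase 2} corrects the low frequencies. Divide $Q_{\mathsf N}$ into cubic cells of side $\sim\Lambda^{-45}$, and let $\hat g$ be the center of the cell of $g_1$. Define $\alpha\in\RR$ by
$$d:=\sum_{\lambda\le\Lambda}\PP\,\Pi_\lambda w^0-\alpha d_0\in\mathcal H(\Phi_{\hat g}).$$
Run the $N=\Lambda^{90}$ excursions that Proposition \ref{LIN} provides for $-d$. Each of their parameters is perturbed at random in a cube of side $\Lambda^{-45}$.
\item \textit{Phase 3} is one random excursion from Lemma \ref{OBS}, without kick. If there is a request, we form $\KK$ with the actual state at the tip and set
$$b_*:=-\gamma P_\mu\KK^*p,\qquad\beta:=\tilde\Pi_\mu\KK b_*,\qquad\GG:=\mu^3\|P_\mu\KK^*p\|_{(\mu)}^2 .$$
We then add the \textit{pulse} $\vartheta(t)b_*$ to $b$. Here $\vartheta\ge0$ is a bump of integral one and width $c\mu^{-6}/\kappa$, placed directly after the arrival at the tip. On this interval $R=I$, so the control stays physical. Without a request, $b_*$ and $\beta$ are zero.
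\item \textit{Phase 4} consists of the transitions $g_1\to g_2\to g_3$.
\end{itemize}

Let $\Phi(t)$ be the resulting solution. Let $\bar\Phi(t)$ be the solution from $\Phi_{g_0}$ with the same physical control, but without kicks and pulse. Let $\Phi^\circ(t)$ be its relaxed counterpart, so that $\bar\Phi-\Phi^\circ=O(1/\kappa)$. Since relaxed excursions return exactly, $\Phi^\circ$ is bounded in $C^\infty$ independently of $\sigma$. So is $\bar\Phi$ in each of the finitely many $C^r$-norms that we need. We set
$$u=\Phi-\bar\Phi,\qquad w=T_Au,$$
and we mark the quantities that belong to $\bar\Phi$ by a bar. The following lemma is proved in the appendix.

\begin{lem}\label{GOOD}
As long as $\|u\|_s$ is small, the following holds.
\begin{itemize}
\item[\rm(a)] $\|\dv w\|_{s+10}\le C\|u\|_s$.
\item[\rm(b)] $\|\Delta_\nu(\rho_f-\rho_{\bar f})+\Delta_\nu X_*(\nabla\fo\cdot\tilde\Pi_\nu w)\|\le C\nu^{-s-10}\|u\|_s$.
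\item[\rm(c)] Let $F-\bar F=S+\sum_i\alpha_i(z)\phi_i(x)$, where the finitely many $\alpha_i$ are bounded in $C^\infty$ and supported in $\supp\chi$. Then
$$\Big\|\partial_tw-\sum_{i,\nu}\tilde\Pi_\nu\big(A\,(\alpha_i\Delta_\nu\phi_i)\circ\Phi\big)\Big\|_{s+10}\le C\Big(\|u\|_s+\|S\|_{C^{s+33}}+\sum_i\|\phi_i\|_s\Big).$$
If $\phi_i$ has spectrum in $\{\mu/C_1\le|\xi|\le C_1\mu\}$, its sum over $\nu$ may be replaced by $\tilde\Pi_\mu(A\,(\alpha_i\phi_i)\circ\Phi)$.
\end{itemize}
\end{lem}

\subsection{The effect of a round}

The error interacts with the electric field only through its velocity averages. We measure these by
$$\vis_\lambda(q,t):=\sum\big\|\Delta_\nu X_*(a\,\Pi_{\nu'}q_i)\big\|_{(\lambda)}.$$
Here $X$ belongs to $\Phi(t)$, and the sum runs over the amplitudes $a$, the components $q_i$, and $\nu,\nu'\in[\lambda/C_2^2,C_2^2\lambda]$. Trivially, $\vis_\lambda(q,t)\le C\max_{\nu\sim\lambda}|q|_\nu$.

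\begin{defn}
A configuration is \textbf{prepared} if, with the mean taken over $g_1$,
$$\EE\int_{\text{Phase 1}}\vis_\lambda(w^0,t)^2+\vis_\lambda(\ell,t)^2\,dt\le\lambda^{-2.9}\qquad\text{for all }\lambda\ge\Lambda^{1/2}.$$
\end{defn}

\begin{prop}\label{ROUND}
Let $(\Phi,g_0,\ell)$ be prepared, with $[w^0]\le3$ and $[\ell]\le1$. Set $\ell'=\ell+(1-\Pi_\mu)\beta$. Let $\ell^+$ be a divergence-free trigonometric polynomial that depends continuously on $\beta$ and satisfies $[\ell^+]\le1$. Then there are parameters of the round and an integer $Z\ge1$ with the following properties. The final state forms a prepared configuration with $g_3$ and $\ell^+$, and its error $w^+$ satisfies:
\begin{itemize}
\item[\rm(a)] $|w^+-\beta|_\lambda\le1$ for $\lambda\le\Lambda$.
\item[\rm(b)] $\mathcal D_\lambda:=\big|\,|w^+-\ell'|_\lambda^2-|w^0+\beta-\ell'|_\lambda^2\,\big|\le\min\{Z\lambda^{-3.8},\lambda^{-1/2}\}$ for $\lambda>\Lambda$.
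\item[\rm(c)] $\GG\ge cZ$ if there is a request, and $Z\le4$ otherwise.
\end{itemize}
Throughout the round, $\|\Phi-\Phi^\circ\|_s\le\sigma$.
\end{prop}

\begin{proof}
\textit{Step 1 - Bounds for all parameters:} Whenever $A=I+O(\sigma)$, Lemma \ref{PARA}(a) gives $\|w-u\|_s\le C\sigma\|u\|_s$. Thus $\|u\|_s\le C\eta$ in Phase 1. The kicks of Phase 2 have total size at most $C\Lambda^{42}\eta$ in $H^{s+40}$. By Lemma \ref{STAB}(a), a relaxed excursion changes a state by at most $C$ times its kick. Each parameter derivative of $b_*$ costs a factor $\mu$, so $\tn{b_*}_s\le C\eta$. With Lemma \ref{REAL} we obtain, on each cell,
\begin{equation}\label{CLOSE}
\tn{\Phi-\Phi^\circ}_s\le C\Lambda^{42}\eta .
\end{equation}
In particular the plasma stays in $B_{r_0}(0)$, and the energy is conserved. Let $t_2$ be the end of Phase 2, and define $e(t)$ by
\begin{equation}\label{SPLIT}
w(t)=w^0-1_{\{t\ge t_2\}}\,d+\beta\int_0^t\vartheta+e(t).
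\end{equation}

We linearize the excursions of Phase 2 at $\Phi^\circ$ by Lemma \ref{STAB}(b). They change $u$ by $-D\Phi^\circ d$, up to two errors. The first is $O(\Lambda^{-3}\eta)$ in $H^{s+39}$. It comes from Proposition \ref{LIN} and from the $O(\Lambda^{-45})$ changes of the starting point and of the parameters. The second is quadratic, and is $O(\Lambda^{174}\eta^2)$ in $L^2$. By Lemma \ref{PARA}(a), $T_{A^\circ}(D\Phi^\circ d)-d=O(\sigma\eta)$ in $H^{s+39}$. Hence the total increment $e_2$ of $e$ across Phase 2 satisfies
\begin{equation}\label{PH2}
\|e_2\|\le C\sigma\eta,\qquad|e_2|_\lambda\le C\sigma\lambda^{-9}\quad\text{for }\lambda\le\Lambda_1^3 .
\end{equation}

Next we apply Lemma \ref{GOOD}(c). The field $S$ consists of the kicks and of the contribution of $\Delta_1(\psi-\bar\psi)$. The $\phi_i$ are the components of the pulse, the rest of $\psi-\bar\psi$, and its derivatives. We use Lemma \ref{GOOD}(b) and the inequality $\|\Delta_\nu\partial_x(\psi-\bar\psi)\|\le C\nu^{-1}\|\Delta_\nu(\rho_f-\rho_{\bar f})\|$ for $\nu\geq2$. For $t\ne t_2$ and any $q$ this gives
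\begin{equation}\label{RATE}
\begin{aligned}
|\partial_te|_\lambda&\le C\lambda^{-1}\vis_\lambda(w,t)+\varrho_\lambda,\\
|\langle\partial_te,q\rangle_\lambda|&\le C\lambda^{-1}\vis_\lambda(w,t)\,\vis_\lambda(q,t)+\varrho_\lambda|q|_\lambda,
\end{aligned}
\end{equation}
where
$$\varrho_\lambda\le C\lambda^{-9}\big(\|u\|_s+\|S\|_{C^{s+33}}\big)/\eta+C\lambda^{-5}\vartheta(t).$$
The last term accounts for freezing $\KK$ during the pulse, in which $\Phi$ moves by $O(\mu^{-6})$ in $C^1$.

By \eqref{CLOSE} and the trivial bound on $\vis_\lambda$, the variation of $e$ in Phase 2 is at most $\Lambda^{1000}\lambda^{\delta-1}\le\lambda^{2\delta-1}$ in $|\cdot|_\lambda$ for $\lambda\ge\Lambda_1$. With \eqref{PH2} it follows that $[w(t_2)]\le C$. Hence $\|u\|_s\le C\eta$ outside Phase 2, and \eqref{RATE} yields
\begin{equation}\label{CRUDE}
|e(t)|_\lambda\le C\lambda^{2\delta-1}\qquad\text{if $t$ is outside Phase 2, or if }\lambda\ge\Lambda_1 .
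\end{equation}
At the end we replace $\bar\Phi$ by $\Phi_{g_3}$. By Lemma \ref{TRANS} this changes $w$ by $O(\eta^2)$ in $H^{s+10}$. We include this change in the final value $e^+$ of $e$, so that $w^+=w^0-d+\beta+e^+$.

\step{Step 2 - Low frequencies} A transition has a relaxed control of size $O(\sigma)$, so it changes $w$ by $O(\sigma\eta)$ in $L^2$. Phase 3 changes $w$ by at most $C\|b_*\|_{s-1}+O(1/\kappa)\le C\sigma\eta$. With \eqref{PH2} we get $\|e^+\|\le C\sigma\eta$. Together with \eqref{CRUDE} this gives
$$|e^+|_\lambda\le C\min\{\sigma\lambda^m,\lambda^{-1/2}\},$$
so $[e^+]\to0$ as $\sigma\to0$.

The states $\Phi$ and $\Phi_{g_0}$ at the start of the round preserve volume and have the same energy. Linearizing these identities gives $\|\dv w^0\|+|\alpha|\le C\sigma\eta$. With Lemma \ref{GOOD}(a) we get $[(1-\PP)w^0]+[\alpha d_0]\to0$ in the same way. This proves (a) for all parameters. The bound $\mathcal D_\lambda\le\lambda^{-1/2}$ in (b) follows from \eqref{CRUDE}.

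\step{Step 3 - Averaging} To a time in a transition $g_i\to g_{i+1}$ with $i\ge1$ we attach the parameters $(g_i,g_{i+1})$. To a time in an excursion we attach $g_1$ and the parameters of that excursion. Times are counted from the start of the transition or excursion. Suppose that $q$ does not depend on the parameters attached to $t$. We claim that, averaging over these parameters alone,
\begin{equation}\label{VIS}
\EE\,\vis_\lambda(q,t)^2\le C\lambda^{\delta-3}[q]^2 .
\end{equation}
This holds for $\lambda\ge\Lambda_1$ on each cell, and for all $\lambda\ge\Lambda^{1/4}$ outside Phase 2.

For $\lambda\ge\Lambda_1$ we apply Lemma \ref{AVG} on each cell with $\tau\sim\Lambda^{-45}$, using Lemma \ref{TRANS} and \eqref{CLOSE}. For $\lambda<\Lambda_1$ we replace $\Phi$ by $\Phi^\circ$. By \eqref{CLOSE} this changes $\vis_\lambda$ by at most $C\lambda^3\Lambda^{42}\eta[q]\le\lambda^{-2}[q]$. Outside Phase 2, $\Phi^\circ$ is smooth across the cells and $c\sigma$-spread. Since $\sigma^{-14}\le\lambda^\delta$, Lemma \ref{AVG} again gives \eqref{VIS}.

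Lemmas \ref{AVG} and \ref{OBS}, applied to the parameters of Phase 3, and \eqref{REQ} give
\begin{equation}\label{GAIN}
c_1/5\le\EE\,\GG\le C,\qquad\text{and hence}\qquad\EE\|\beta\|_{(\mu)}^2\le C\mu^{-3}.
\end{equation}

\step{Step 4 - High frequencies} Fix $\lambda>\Lambda$. If $\lambda>\Lambda_1^2$, let $\mathcal I$ be the whole round. Otherwise let $\mathcal I$ be the round without Phase 2, whose contribution is then bounded by \eqref{PH2}. In both cases $|\mathcal I|\le\lambda^\delta$, and $\int_{\mathcal I}\varrho_\nu\,dt\le C\lambda^{-5}$ for $\nu\sim\lambda$. Set
$$\mathcal M(q):=\max_{\nu\sim\lambda}\Big(\EE\int_{\mathcal I}\vis_\nu(q,t)^2\,dt\Big)^{1/2}.$$
The range $\nu\sim\lambda$ shrinks by a fixed factor each time that we use \eqref{RATE}.

Preparedness (in Phase 1), \eqref{VIS} and \eqref{GAIN} give $\mathcal M\le C\lambda^{-1.45}$ for $\ell$ and for the first three terms of \eqref{SPLIT}. Here we use that $d$ is not random at frequencies $\sim\lambda$. By \eqref{CRUDE}, $\mathcal M(w)\le C\lambda^{-0.99}$. Then \eqref{RATE} gives $\mathcal M(e)\le C\lambda^{-1.9}$, and therefore $\mathcal M(w)\le C\lambda^{-1.45}$. Using \eqref{RATE} once more, we find
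$$\EE|e^+|_\lambda^2\le C\lambda^{-4.8},\qquad\EE|\langle e^+,w^0-\ell\rangle_\lambda|\le C\lambda^{-3.9},\qquad\EE\big(|e^+|_\lambda|\beta|_\lambda\big)\le C\lambda^{-3.9}.$$
Since $\Pi_\lambda d=0$ and $w^0+\beta-\ell'=w^0-\ell+\Pi_\mu\beta$, this proves $\EE\mathcal D_\lambda\le C\lambda^{-3.9}$. Let
$$Z:=1+\Big\lfloor\sum_{\lambda>\Lambda}\lambda^{3.8}\mathcal D_\lambda\Big\rfloor .$$
Then (b) holds, and $\EE Z\le2$.

\step{Step 5 - Preparing the next round} Fix all parameters of Phases 1 to 3. This fixes $\ell^+$ and the value $w^1$ of $w$ after Phase 3. Append a random transition $g_3\to g_4$, which represents Phase 1 of the next round. The estimate \eqref{VIS} holds for it as well. Let $w^2$ be the value of $w$ after $g_1\to g_2$.

During $g_2\to g_3$ we have $\vis_\lambda(w,t)\le\vis_\lambda(w^1,t)+C\lambda^{2\delta-1}$ by \eqref{CRUDE}. As $w^1$ does not depend on $(g_2,g_3)$, \eqref{VIS} and \eqref{RATE} give $\EE|w^+-w^2|_\lambda^2\le C\lambda^{-3.9}$ for $\lambda\geq\Lambda^{1/4}$. Since $w^2$ and $\ell^+$ do not depend on $(g_3,g_4)$, \eqref{VIS} now gives
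$$\EE\int_{g_3\to g_4}\vis_\lambda(w^+,t)^2+\vis_\lambda(\ell^+,t)^2\,dt\le C\lambda^{\delta-3},\qquad\lambda\ge\Lambda^{1/2}.$$
By Markov's inequality, the new configuration fails to be prepared with conditional probability at most $C\sum_{\lambda\ge\Lambda^{1/2}}\lambda^{\delta-0.1}\le\frac12$.

\step{Step 6 - Choice of the parameters} Let $\mathcal A$ be the event that the new configuration is prepared. It has probability at least $\frac12$ and $\EE Z\le2$, so it contains an outcome with $Z\le4$. If there is a request, then $\GG$ depends only on Phases 1 to 3. Step 5 and \eqref{GAIN} give
$$\EE(\GG\,1_{\mathcal A})\ge c_1/10\ge(c_1/20)\,\EE Z .$$
Hence some outcome lies in $\mathcal A$ and satisfies $\GG\ge c_1Z/20$.
\end{proof}

\section{Confinement for all time}

We can now prove the main result. Let $(X_B,V_B)(t)$ denote the characteristic of \eqref{VP} that starts from $(x,v)$ at time zero.

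\begin{thm}\label{MAIN}
Let $\fo\in C_c^\infty(\RR^6)$ be nonnegative, $k\in\mathbb N$ and $\eps>0$. There are a smooth curve $R\colon[0,\infty[\to SO(3)$ and a field $B\in C^\infty([0,\infty[\times\RR^3;\RR^3)$ such that $\dv B=0$, the support of $B(t)$ lies in a fixed ball,
$$\|B\|_{C^k_b([0,\infty[\times\RR^3)}<\infty,$$
and the classical solution $f$ of \eqref{VP} has the following properties:
\begin{itemize}
\item[\rm(a)] For all $t\ge0$ and all $(x,v)\in\supp\fo$,
$$|X_B(t)-x|<\eps\quad\text{and}\quad|V_B(t)-R(t)v|<\eps .$$
\item[\rm(b)] $\sup_{t\ge0}\|f(t)\|_{C^k_b}<\infty$.
\item[\rm(c)] There are times $t_N\to\infty$ with bounded gaps such that $\|f(t_N)-\fo\|_{C^k_b}<\eps$ for all $N$.
\end{itemize}
\end{thm}

\begin{proof}
We may assume that $\fo\not\equiv0$ and $\eps<1$. We concatenate rounds, starting from the prepared configuration $(\id,1,0)$, whose error is zero.

\step{Step 1 - Bookkeeping} A pulse for the frequency $\mu$ also affects the neighbouring frequencies, and we record this side effect separately. For each $\lambda>\Lambda$ we keep a divergence-free field $\ell_\lambda=(\tilde\Pi_\lambda-\Pi_\lambda)\ell_\lambda$, which is initially zero. With $w$ the current error, we set
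$$\ell=\sum_\lambda\ell_\lambda,\qquad y=w-\ell,\qquad\LL_\lambda=|y|_\lambda^2+\Gamma^2\|\ell_\lambda\|_{(\lambda)}^2 .$$
A request of $\mu$ always uses $p=\Pi_\mu y+\Gamma^2\ell_\mu$. If $|y|_\mu\ge\frac12$ and $\LL_\mu\le2$, then \eqref{REQ} holds by Lemma \ref{GOOD}(a). After the round we add $(1-\Pi_\mu)\beta$ to $\ell_\mu$. This field is divergence-free, because $\KK b_*$ is the pullback of a divergence-free field by a volume preserving map.

The pulse changes $y$ by $\Pi_\mu\beta$, so it affects no $\LL_\lambda$ with $\lambda\neq\mu$. We have $\langle p,\beta\rangle=-\gamma\|P_\mu\KK^*p\|^2$ and $\|\beta\|\le C'\gamma\|P_\mu\KK^*p\|$, where $C'$ depends only on the excursions. With $\gamma:=(C'\Gamma)^{-2}$ it follows that, for every outcome,
\begin{equation}\label{DEC}
|y+\beta|_\mu^2+\Gamma^2\|\ell_\mu+(1-\Pi_\mu)\beta\|_{(\mu)}^2\le\LL_\mu-\gamma\mu^{-3}\GG .
\end{equation}
Apart from this decrease, the round changes each $\LL_\lambda$ by at most $\mathcal D_\lambda$. By Proposition \ref{ROUND}(c), the decrease in \eqref{DEC} is at least $c\mu^{-3}Z$. In particular $Z\le C\mu^3$.

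\step{Step 2 - The schedule} Write the number of a round as $2^i(2l+1)$. This round is a \textit{turn} of the frequency $2^j\Lambda$, where $j=10i+1+(l\bmod10)$. Consecutive turns of $\lambda$ are at most $20\lambda^{0.1}$ rounds apart. Any $T\ge2$ consecutive rounds are turns of at most $C\ln T$ different frequencies, since at most one of them has $2^i>T$.

For each $\lambda$ we divide the rounds into consecutive \textit{epochs} of $T_\lambda=\lceil\lambda^{3.5}\rceil$ rounds. The rules are as follows.
\begin{enumerate}
\item[(i)] A frequency makes a request in each of its turns, unless (ii) or (iii) forbids this.
\item[(ii)] After a request that resulted in the number $Z$, it skips its next $Z-1$ turns.
\item[(iii)] Once $|y|_\lambda<\frac12$ has occurred in an epoch of $\lambda$, this frequency makes no further request in that epoch.
\item[(iv)] At the end of each epoch of $\lambda$, the field $\ell_\lambda$ is reset to zero.
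\end{enumerate}
In Proposition \ref{ROUND} we take for $\ell^+$ the value of $\ell$ after the update of Step 1 and the resets.

\step{Step 3 - The error stays bounded} We prove by induction over the rounds that $\LL_\lambda\le2$ for all $\lambda>\Lambda$, and that $\LL_\lambda\le1$ at the start of each epoch of $\lambda$. Let $C_3$ denote constants that depend only on $C_2$ and $m$.

As long as the claim holds, it implies together with \eqref{DEC} that $[\ell]$, $[\ell^+]$ and $[(1-\Pi_\mu)\beta]$ are at most $C_3/\Gamma\le1$. Then $|w|_\lambda\le3$ for $\lambda>\Lambda$, and also for $\lambda\le\Lambda$ by Proposition \ref{ROUND}(a). So the next round can be carried out.

Consider an epoch of $\lambda$, or an initial part of one. Set aside the last request of each frequency in it. By (ii), the numbers $Z$ of the other requests of a frequency add up to at most the number of its turns. Rounds without a request have $Z\le4$. Hence Proposition \ref{ROUND}(b) gives
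$$\sum\mathcal D_\lambda\le5T_\lambda\lambda^{-3.8}+C\lambda^{-1/2}\ln\lambda\le\tfrac18 .$$
A reset of $\ell_\nu$ changes $|y|_\lambda$ only if $\nu\ne\lambda$ and $\lambda/C_2\le\nu\le C_2\lambda$. There are at most $C_3$ such resets in the epoch, and each changes $|y|_\lambda$ by at most $C_3/\Gamma$. We fix $\Gamma$ so large that together they change $|y|_\lambda^2$ by at most $\frac18$. With \eqref{DEC} we conclude that $\LL_\lambda\le\frac54$ throughout the epoch.

Suppose that $|y|_\lambda\ge\frac12$ during a whole epoch. The epoch contains at least $c\lambda^{3.4}$ turns of $\lambda$, and at most $C\lambda^3$ of them are skipped because of a request in an earlier epoch. So the numbers $Z$ of the requests of $\lambda$ add up to at least $c\lambda^{3.4}-C\lambda^3$. By Step 1 these requests lower $\LL_\lambda$ by at least $c\lambda^{0.4}-C>2$, which is impossible.

Thus $|y|_\lambda^2<\frac14$ at some time in the epoch. By (iii), $|y|_\lambda^2$ grows by at most $\frac14$ afterwards. By (iv), the next epoch starts with $\LL_\lambda\le\frac12$. This closes the induction.

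\step{Step 4 - The magnetic field} Each round lasts between $1$ and $C\Lambda^{90}$ units of time, and $R=I$ near its ends. So we have constructed a smooth physical control on $[0,\infty[$. At all times, $\Phi(t)$ is $O(\sigma)$-close in $H^s$ to a state on a path from a compact family that does not depend on $\sigma$. At the ends $t_N$ of the rounds it is $O(\sigma)$-close to $\id$. For small $\sigma$ this gives $|\Phi(t,z)-z|<\eps$ on $\supp\fo$, and (a), (b) and (c) hold for the field \eqref{FIELD}.

Now $\sigma$ and $\kappa$ are fixed. Apart from the pulses, the controls come from compact families, or are kicks bounded in $H^{s+40}$. So their derivatives up to order $k+2$ are bounded uniformly in time. For a pulse,
$$\|\vartheta\|_{C^k}\,\|b_*\|_{C^{k+1}}\le C(\kappa)\,\mu^{6(k+1)}\,\mu^{k+3-m}\le C(\kappa).$$
Finally, we replace $B$ by the curl of $\chi_0(x)\int_0^1B(t,\varsigma x)\times\varsigma x\,d\varsigma$, where $\chi_0\in C_c^\infty(\{|x|<2r_1\})$ equals $1$ for $|x|\le r_0$. This does not change $B$ on the plasma, and it makes the support compact. The classical solution is unique by \cite[Theorem 7]{knopf1}.
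\end{proof}

\begin{com}
Take $k\ge2$. Then for every $T>0$ there is one $K$ such that all time shifts of $B$ belong to the set of admissible fields $\mathbb B_K$ of \cite{knopf1} on $[0,T]$. Thus one set of admissible fields, used on consecutive time intervals, holds the plasma forever. The theorem gives no explicit value of $K$. It also does not assert that the same field confines other initial data near $\fo$.
\end{com}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{GOOD}]
We have $A\in H^{s-1}\subset C^{s-5}$. Let $\phi$ have spectrum in $\{\nu/C_1\le|\xi|\le C_1\nu\}$ with $\|\phi\|=1$, so that $\|\phi\|_{C^l}\le C\nu^{l+2}$. Let $a$ be bounded in $C^{s-5}$ and supported in $\Phi^{-1}(\supp\chi)$. Suppose that $\Pi_\lambda\tilde\Pi_\nu=0$. By the choice of $C_2$, the phase $\xi\cdot X-\zeta\cdot z$ then has gradient at least $c\max(\lambda,\nu)$ for the frequencies $\xi$ of $\phi$ and $\zeta$ of $\Pi_\lambda$. Integrating by parts $s-5$ times gives
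\begin{equation}\label{NONST}
\|\Pi_\lambda(a\,\phi(X))\|\le C\max(\lambda,\nu)^{10-s}.
\end{equation}
Below, bounded values of $\nu$ are trivial in (b) and can be included in $S$ in (c).

\step{Item \textnormal{(a)}} Apply Lemma \ref{PARA}(c) to $\det(D\bar\Phi+Du)-\det D\bar\Phi=0$. This gives $\|\sum_{i,l}T_{A_{il}}\partial_iu_l\|_{s+10}\le C\|u\|_s$. By Piola's identity $\sum_i\partial_iA_{il}=0$, the sum equals $\dv w$.

\step{Item \textnormal{(b)}} We estimate $\int\fo\,(\phi(X)-\phi(\bar X))\,dz$ for $\phi=\Delta_\nu\phi$ with $\|\phi\|=1$. Split $u=u'+u''$ into the frequencies below and above $\nu^{3/4}$.

In $\int_0^1\!\int\fo\,u'_x\cdot\nabla\phi(\bar X+\varsigma u'_x)\,dz\,d\varsigma$, each integration by parts gains $\nu^{-1/4}$. So this term is $O(\nu^{-s-10}\|u\|_s)$. By Taylor's formula, the rest is
$$\int\fo\,\nabla(\phi\circ X)\cdot Au''\,dz+O(\nu^{4-3s/2}\|u\|_s^2).$$
Only frequencies of $A$ above $c\nu^{3/4}$ enter $Au''-T_Au''$. Hence this difference is $O(\nu^{-\frac34(2s-5)}\|u\|_s)$ in $L^2$. By \eqref{NONST} and $\|T_Au''\|\le C\nu^{-3s/4}\|u\|_s$, we may then replace $T_Au''$ by $\tilde\Pi_\nu T_Au''=\tilde\Pi_\nu w$. All these errors are $O(\nu^{-s-10}\|u\|_s)$, since $s\ge100$. One integration by parts and item (a) complete the proof.

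\step{Item \textnormal{(c)}} We have $\partial_tA=-A\,(DF\circ\Phi)$. By Lemma \ref{PARA}(b), $\partial_tw$ equals $T_A(\partial_tu-T_{DF\circ\Phi}u)$ up to an admissible error. With $W=F-\bar F$,
$$\partial_tu-T_{DF\circ\Phi}u=\big(\bar F(\bar\Phi+u)-\bar F(\bar\Phi)-T_{D\bar F\circ\Phi}u\big)+\big(W\circ\Phi-T_{DW\circ\Phi}u\big).$$
By Lemma \ref{PARA}(c), the first bracket and the contribution of $S$ to the second are admissible errors. By linearity it remains to consider $W=\alpha_i\phi$ with $\phi$ as in \eqref{NONST}, and to show that
\begin{equation}\label{LAST}
\big\|T_A(W\circ\Phi-T_{DW\circ\Phi}u)-\tilde\Pi_\nu(A\,W\circ\Phi)\big\|_{s+10}\le C\nu^{s-1}.
\end{equation}
By Lemma \ref{PARA}(c), the first term is $O(\nu^{s+35})$ in $H^{s+30}$. Hence the frequencies above $\nu^2$ contribute $O(\nu^{s-5})$ to \eqref{LAST}.

For the frequencies below $\nu^2$ we write the expression in \eqref{LAST} as
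$$-T_AT_{DW\circ\Phi}u+(T_A-A)(W\circ\Phi)+(1-\tilde\Pi_\nu)(A\,W\circ\Phi).$$
By Lemma \ref{PARA}(a), the first two terms are $O(\nu^3)$ in $H^{s-1}$, so they contribute $O(\nu^{25})$. By \eqref{NONST}, the last term contributes $O(\nu^{40})$. This proves \eqref{LAST}, and summation over $\nu$ gives (c).
\end{proof}

\end{document}
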